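# Risk-Sensitive Controller Synthesis For LQR With Unknown Dynamics: Robust Control Is Efficient And Domain Randomization Is Robust

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the linear quadratic regulator (LQR) with dynamics estimated from $N$ experiments. Domain randomization (DR) hedges against estimation error by minimizing the average cost over a confidence ellipsoid, and robust control (RC) by minimizing the worst-case regret. Fujinami, Lee, Matni and Pappas (2025) conjectured that RC loses a dimension factor in its asymptotic rate, and that the burn-in time of DR lies between those of RC and certainty equivalence (CE). We settle both conjectures by placing the two methods in one family of coherent risk measures and working with its dual representation. The first conjecture is false: every risk in the family, applied to the regret, has exactly the limiting law of CE. The conjectured loss does occur when the risk is applied to the cost, and we compute it with the envelope theorem. The second conjecture is true: DR and RC have the same burn-in time, determined by a radius of simultaneous stabilizability. Finally, outside a small fraction of systems, no method learns a stabilizing gain sooner by more than a polynomial factor in the dimension.

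## 1 Introduction

The linear quadratic regulator (LQR) is the standard benchmark for reinforcement learning with continuous states and actions. In practice its dynamics must be fitted from data. For example, consider a robot whose controller is designed in a simulator calibrated on a few physical trials. When trials are scarce, a controller tuned to the fitted model may destabilize the robot. When they are plentiful, unnecessary caution wastes performance. The designer therefore wants two things from one method: a short *burn-in time* before guarantees apply, and the best possible *asymptotic rate* afterwards.

Three methods have received most of the attention. Certainty equivalence (CE) treats the estimate as exact and has the optimal asymptotic rate (Mania et al., 2019; Wagenmaker et al., 2021). Robust control (RC) guards against the worst system in a confidence set (Dean et al., 2020). Domain randomization (DR), widely used in robotics, averages the cost over plausible systems (Tobin et al., 2017).

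Fujinami et al. (2025a) compared the three, taking RC in its minimax-regret form. They proved an optimal rate with a long burn-in for DR. For RC they proved a short burn-in, with a rate that can be worse by the parameter dimension. They left two conjectures:

* **Conjecture A.** The worse rate of RC is tight.
* **Conjecture B.** The burn-in time of DR lies between those of RC and CE.

The obstacle they identify for Conjecture B is that a controller with small average cost could still be very poor at the true system. Subsequent work studies policy gradient methods for the DR objective (Fujinami et al., 2025b, 2026). We know of no resolution of either conjecture.

Our approach comes from Wang et al. (2025). For finite Markov decision processes, they impose a coherent risk measure on the unknown parameter, write it as a supremum over a risk envelope, and differentiate it with the envelope theorem. We carry this viewpoint to LQR, where DR corresponds to the smallest envelope and RC to the largest. The symmetry of the envelope then determines the asymptotic rate, and its support determines the burn-in time.

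Related effects are known in static optimization. Wu et al. (2018) derive first-order expansions of Bayesian risk objectives, and Lam (2026) shows that broad classes of modifications cannot asymptotically improve empirical optimization. Closest to our treatment of Conjecture A, Fiechtner and Blanchet (2025) show that Wasserstein regret minimization agrees with empirical risk minimization to first order. These works do not treat a loss that becomes infinite through instability, which is the source of the burn-in problem.

We make four contributions. (1) We disprove Conjecture A: every admissible coherent risk of the regret, including RC, has the limiting law of CE. (2) We find the limiting law when the risk is applied to the cost, and show that the conjectured dimension factor appears there. (3) We prove Conjecture B, and determine the burn-in time of all these methods up to universal constants. (4) We prove a lower bound for every learner that matches this burn-in time on most systems, up to a polynomial in the dimension. Table 1 compares the guarantees.

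| Method | Leading term | Burn-in factor | Source |
|---|---|---|---|
| CE | $\operatorname{tr}\mathcal H/N$ | $p^{10}$ | as reported by Fujinami et al. (2025a) |
| RC | $d\Vert\mathcal H\Vert/N$ | $\max\{p^4,r_{\rm CE}^{-2}\}$ | Fujinami et al. (2025a) |
| DR | $\operatorname{tr}\mathcal H/N$ | $p^{11}\max\{1,\Vert B^\star\Vert\}^{16}$ | Fujinami et al. (2025a) |
| **RC, DR, every admissible risk** | $\operatorname{tr}\mathcal H/N$ | $\min\{p^2,r_{\rm CE}^{-2}\}$ | Theorem 5 |

*Table 1. Here $p$ is the norm of the Riccati solution, $d$ is the number of parameters, and $\mathcal H$ is the sensitivity operator of Section 3.1. The quantity $r_{\rm CE}$ is the robust stabilizability radius of Fujinami et al. Factors common to all rows are omitted.*

## 2 Problem Formulation

Consider the system $x_{t+1}=Ax_t+Bu_t+w_t$, with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and independent noise $w_t\sim\mathcal N(0,I)$. Write $\theta=[A\ B]\in\mathbb R^{n\times k}$, where $k=n+m$, and let $d=nk$. We use $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

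We use the normalization of Fujinami et al. (2025a): the stage cost is $x^\top Qx+u^\top u$ with $Q\succeq I$. For a gain $u=Kx$, define
$$L_K=\begin{bmatrix}I\\K\end{bmatrix},\qquad M=\theta L_K,\qquad Q_K=Q+K^\top K\succeq L_K^\top L_K\succeq I.$$
The gain *stabilizes* $\theta$ if $M$ has spectral radius below one. In that case let
$$\Sigma(K,\theta)=\sum_{t\ge0}M^t(M^t)^\top,\qquad P(K,\theta)=\sum_{t\ge0}(M^t)^\top Q_KM^t .$$
The average cost is $C(K,\theta)=\operatorname{tr}P(K,\theta)=\operatorname{tr}(Q_K\Sigma(K,\theta))$.

For stabilizable $\theta$, let $P_\theta$ be the Riccati solution, which satisfies $P_\theta\preceq P(K,\theta)$ for every stabilizing $K$. Let $\Psi_\theta=I+B^\top P_\theta B$, and let $K_\theta=-\Psi_\theta^{-1}B^\top P_\theta A$ be the optimal gain. The regret satisfies the standard identity (Fazel et al., 2018)
$$R(K,\theta):=C(K,\theta)-\operatorname{tr}P_\theta=\operatorname{tr}\big((K-K_\theta)^\top\Psi_\theta(K-K_\theta)\Sigma(K,\theta)\big)\ \ge\ \|K-K_\theta\|_F^2. \tag{1}$$
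Both $C$ and $R$ are $+\infty$ when $K$ does not stabilize $\theta$.

The true parameter $\theta^\star=[A^\star\ B^\star]$ is stabilizable. A subscript $\star$ denotes evaluation at $\theta^\star$ and its optimal gain. In particular, $C_\star=\operatorname{tr}P_\star$, and we put $p=\|P_\star\|\ge1$.

We observe $N$ independent trajectories of $T\ge2$ transitions, with $x_1=0$ and independent inputs $u_t\sim\mathcal N(0,\Sigma_u)$, $\Sigma_u\succ0$. Let $z_t=(x_t,u_t)$ and $\Gamma_\theta=\mathbb E_\theta\sum_{t=1}^Tz_tz_t^\top\succ0$, so that the Fisher information is $\Gamma_\theta\otimes I$. Write $\Gamma=\Gamma_{\theta^\star}$, with smallest eigenvalue $\lambda$ and condition number $\kappa$.

Let $\hat\theta$ be the least squares estimate, and let $V$ be the sum of $z_tz_t^\top$ over all data. For $\delta\in(0,1)$, the confidence ellipsoid of Fujinami et al. is
$$G=\{\theta(\Delta):=\hat\theta+\Delta W:\ \Delta\in\mathbb B\},\qquad W=\beta V^{-1/2},\qquad\beta^2=16\big(d+\log(2/\delta)\big),$$
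where $\mathbb B$ is the closed Frobenius unit ball of $\mathbb R^{n\times k}$. We specify a coherent risk measure by its dual representation.

**Definition 2.1.** A risk measure $\rho(f)=\sup_{\xi\in\mathcal U}\mathbb E_{\Delta\sim\xi}f(\Delta)$ is *admissible* if its envelope $\mathcal U$ is a convex, weakly closed set of probability measures on $\mathbb B$ that is invariant under the orthogonal maps of $\mathbb R^{n\times k}\cong\mathbb R^d$ and contains a measure with support $\mathbb B$.

We study the two problems
$$\min_K\ \rho\big(R(K,\theta(\cdot))\big), \tag{R}$$
$$\min_K\ \rho\big(C(K,\theta(\cdot))\big). \tag{C}$$
If $\mathcal U$ consists of all probability measures, then (R) is RC as defined by Fujinami et al., and (C) is worst-case cost design. If $\mathcal U$ consists of the uniform measure alone, then (C) is DR. In that case (R) has the same minimizers whenever some gain stabilizes $G$. Truncated Gaussian randomization and Conditional Value-at-Risk (CVaR) under either distribution are also admissible. CE outputs $K_{\hat\theta}$.

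**Definition 2.2.** Let $\mathcal E_\theta(s)=\{\theta':\|(\theta'-\theta)\Gamma_\theta^{1/2}\|_F\le s\}$. The *simultaneous stabilizability radius* is
$$\varrho(\theta)=\sup\{s\ge0:\ \text{one gain stabilizes all of }\mathcal E_\theta(s)\},$$
with $\sup\emptyset=0$. We write $\mathcal E=\mathcal E_{\theta^\star}$ and $\varrho_\star=\varrho(\theta^\star)$.

## 3 Risk-Sensitive Controllers: Stability and Estimation

This section gives two deterministic facts about (R) and (C). The first applies to an ellipsoid of any size, and the second to a small one. All proofs are in Appendix B.

### 3.1 Preliminaries

Let $\Lambda=2+d+p+\|B^\star\|$. The letter $c$ denotes positive universal constants, and $O_\Lambda(a)$ denotes a quantity of norm at most $\Lambda^ca$. The first two lemmas are perturbation bounds of the kind developed by Mania et al. (2019) and Simchowitz and Foster (2020).

**Lemma 3.1.** If $K$ stabilizes $\theta$ and $\|E\|\le1/(8\|P(K,\theta)\|)$, then $K$ stabilizes $\theta+E$ and $P(K,\theta+E)\preceq2P(K,\theta)$.

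The definition of $r_{\rm CE}$ requires, among other things, that one gain stabilize the Frobenius ball of that radius around $\theta^\star$. Together with Lemma 3.1, this gives
$$\varrho_\star\ \ge\ \sqrt\lambda\,\max\{r_{\rm CE},\,1/(8p)\}. \tag{2}$$

Let $J$ be the derivative of $\theta\mapsto K_\theta$ at $\theta^\star$, and let $\|X\|_\star^2=\operatorname{tr}(X^\top\Psi_\star X\Sigma_\star)$.

**Lemma 3.2.** We have $J=O_\Lambda(1)$. Moreover, there is a universal $c$ such that, if $\|\theta-\theta^\star\|_F$ and $\|K-K_\star\|_F$ are at most $t\le\Lambda^{-c}$, then
$$K_\theta=K_\star+J[\theta-\theta^\star]+O_\Lambda(t^2),\qquad R(K,\theta)=\big\|K-K_\star-J[\theta-\theta^\star]\big\|_\star^2+O_\Lambda(t^3).$$

Define the positive semidefinite operator $\mathcal H$ on $\mathbb R^{n\times k}$ by
$$h(Z):=\langle Z,\mathcal HZ\rangle=\big\|J[Z\Gamma^{-1/2}]\big\|_\star^2.$$
If $H$ is the Hessian of $\theta\mapsto C(K_\theta,\theta^\star)$ at $\theta^\star$, then $2\mathcal H$ is similar to $H(\Gamma\otimes I)^{-1}$. Thus $\operatorname{tr}\mathcal H/N$ is the optimal rate identified by Wagenmaker et al. (2021).

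Let $Z_N=(\hat\theta-\theta^\star)(N\Gamma)^{1/2}$, and let $Z$ be an $n\times k$ matrix of independent standard Gaussians.

**Lemma 3.3.** As $N\to\infty$, $V/N\to\Gamma$ almost surely and $Z_N\Rightarrow Z$. If $N\ge100\beta^2$, then with probability at least $1-\delta$,
$$\mathcal E\Big(\frac{\beta}{4\sqrt N}\Big)\subset\operatorname{int}G,\qquad G\subset\mathcal E\Big(\frac{2\beta}{\sqrt N}\Big), \tag{3}$$
$$h(Z_N)\le4\operatorname{tr}\mathcal H+10\|\mathcal H\|\log(3/\delta)+6\|\mathcal H\|\beta^4/N. \tag{4}$$

### 3.2 From Finite Risk to Bounded Cost

**Lemma 3.4.** Let $\rho$ be admissible, and consider (R) or (C). (i) A gain with finite objective stabilizes every point of $\operatorname{int}G$. (ii) If some gain stabilizes $G$, then the minimum is finite and attained.

Stability at $\theta^\star$ alone gives no bound on the cost. The next theorem shows that stability on a neighborhood does.

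**Theorem 1 (Stability bounds cost).** Let $0<s\le1$. If $K$ stabilizes $\theta+E$ for every real $E$ with $\|E\|_F<s$, then
$$C(K,\theta)\ \le\ \frac{2n\|Q\|(4+\|\theta\|)^2}{s^4}.$$

The right side does not depend on $K$. This removes the obstacle to Conjecture B. A gain with extremely large cost at $\theta^\star$ must destabilize an open set of nearby systems, and then its average cost is infinite.

### 3.3 Location of the Risk Minimizer

**Theorem 2 (The regret minimizer is centered).** Let $\rho$ be admissible and let $\tilde K=K_\star+J[\hat\theta-\theta^\star]$. There is a universal $c$ such that, if $G$ lies within Frobenius distance $r\le\Lambda^{-c}$ of $\theta^\star$, then every minimizer $K$ of (R) satisfies
$$\|K-\tilde K\|_\star^2=O_\Lambda(r^3).$$

The optimal gains of the systems in $G$ spread over a distance of order $r$, yet the minimizer is within order $r^{3/2}$ of their center. The reason lies in the dual representation. The envelope contains the reflection of each of its measures, so a move of the gain toward one side of $G$ is penalized from the other side.

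## 4 Convergence Analysis

We first determine the burn-in time and show that it is nearly optimal among all learners. We then turn to the rate of convergence.

### 4.1 Burn-in Time

**Theorem 3 (Common burn-in time).** Let $N\ge100\beta^2$. With probability at least $1-\delta$, the following hold simultaneously for every admissible $\rho$, for both (R) and (C).

(a) If $N<\beta^2/(16\varrho_\star^2)$, then every gain has infinite objective.

(b) If $N>4\beta^2/\varrho_\star^2$, then a minimizer exists. Every minimizer $K$ stabilizes $\theta^\star$ and satisfies
$$C(K,\theta^\star)\le c\,n\|Q\|(4+\|\theta^\star\|)^2\kappa^2C_\star^4 .$$

(c) If $N\ge2^{12}\beta^2C_\star^2/\lambda$, then every minimizer satisfies $C(K,\theta^\star)\le8C_\star$.

Beyond the initial $100\beta^2$ experiments, DR and RC therefore start to work at the same sample size $\Theta(\beta^2/\varrho_\star^2)$. The next theorem shows that this threshold is intrinsic to the problem. A *learner* is any map from the data to a gain $\hat K$, possibly randomized.

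**Theorem 4 (Lower bound for every learner).** There is a universal $c>0$ with the following property. Fix any learner, any $N$, any $\theta_0$ and any $\eta\in(0,1/10]$. Draw $\theta$ uniformly from $\mathcal E_{\theta_0}(2\eta/\sqrt N)$, and generate the data from $\theta$. Then
$$\mathbb P\Big(\hat K\text{ stabilizes }\theta\ \text{ and }\ N<\frac{c\,\eta^4}{d^4\varrho(\theta)^2}\Big)\le2\eta .$$

The learner may know $\theta_0$, and $\theta_0$ is arbitrary. Thus, in every part of the parameter space, it is rare for a learner to beat the threshold of Theorem 3 by more than a polynomial in $d$ and $\log(1/\delta)$. This applies in particular to CE.

Some exceptional systems must be allowed. For example, every gain stabilizes the scalar system $(a,b)=(1-\epsilon,0)$, although its radius tends to zero with $\epsilon$.

### 4.2 Rate of Convergence

Let $N_{\rm ID}=100\beta^2\max\{\lambda,\kappa/\lambda\}$, which is at least $100\beta^2$.

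**Theorem 5 (Efficiency of every risk of the regret).** Let $\rho$ be admissible, and let $K_N$ be any minimizer of (R).

(a) If $N\ge N_{\rm ID}$ and $N>4\beta^2/\varrho_\star^2$, then with probability at least $1-\delta$,
$$R(K_N,\theta^\star)\le\frac{8\operatorname{tr}\mathcal H+20\|\mathcal H\|\log(3/\delta)}{N}+\Lambda^c\Big(\frac{\beta^2}{\lambda N}\Big)^{3/2}.$$

(b) Let $N\to\infty$, with $\delta$ fixed or, more generally, with $\beta=o(N^{1/6})$. Then $\sqrt N(K_N-K_{\hat\theta})\to0$ in probability, and
$$N\,R(K_N,\theta^\star)\Rightarrow h(Z).$$
This is the limiting law of CE, and its mean is $\operatorname{tr}\mathcal H$.

For RC, Theorem 5 disproves Conjecture A, because $d\|\mathcal H\|/\operatorname{tr}\mathcal H$ can approach $d$ (Proposition 5.1). For DR, part (a) and (2) give the last row of Table 1. This proves Conjecture B in its original sense, where the burn-in time is the sample size from which such a bound holds. Theorems 3 and 4 give the corresponding comparison for the sample size actually needed to stabilize.

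The intuition behind Conjecture A is correct for problem (C). Suppose $A^\star\ne0$. By the envelope theorem, the gradient of the optimal cost $\operatorname{tr}P_\theta$ at $\theta^\star$ is $g=2P_\star M_\star\Sigma_\star L_\star^\top$, and it is nonzero. Put
$$U_\star=\frac{g\Gamma^{-1/2}}{\|g\Gamma^{-1/2}\|_F},\qquad c_\rho=\rho(\Delta_{11})\in[0,1].$$

**Theorem 6 (Exact price of a risk of the cost).** Let $\rho$ be admissible, $\delta$ fixed and $A^\star\ne0$. If $K_N$ is any minimizer of (C), then
$$N\,R(K_N,\theta^\star)\Rightarrow h(Z+c_\rho\beta U_\star).$$
The mean of the limit is $\operatorname{tr}\mathcal H+c_\rho^2\beta^2h(U_\star)$.

We have $c_\rho=0$ for DR, $c_\rho>0$ for CVaR at any positive level, and $c_\rho=1$ for the worst case. A risk of the cost pulls the design toward systems that are expensive under every controller. Subtracting the optimal cost removes this pull.

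## 5 Analytical Examples

We give three families of systems, all with $\Sigma_u=1$ and $T=3$.

**The dimension factor.** Let $m=1$, $Q=I$, $A^\star=2e_1e_1^\top$ and $B^\star=be_1$.

**Proposition 5.1.** For every $n$, both $\|\mathcal H\|/\operatorname{tr}\mathcal H$ and $h(U_\star)/\operatorname{tr}\mathcal H$ tend to $1$ as $b\downarrow0$.

On this family, the rate in Conjecture A exceeds the true rate of RC by a factor approaching $d$. Worst-case cost design does lose a factor approaching $1+\beta^2>16d$.

**Separation from certainty equivalence.** Let
$$A^\star=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B^\star=\begin{bmatrix}1\\-1\end{bmatrix},\qquad Q=I+qe_1e_1^\top,\quad q>0.$$

**Proposition 5.2.** Here $1+q\le p\le2+q$, and there are universal $N_0,c_1,c_2,c_3>0$ such that the following hold. If $N_0\le N\le c_1q$, then CE destabilizes $\theta^\star$ with probability at least $c_2$. If $N\ge c_3\beta^2$, then DR and RC stabilize $\theta^\star$ with probability at least $1-\delta$, for every $q$.

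The advantage of DR over CE is therefore unbounded, even with two states.

**The exponent of $p$.** Let $n=m=1$, $Q=1$ and $\theta^\star=(1,\pm b)$ with $0<b\le1$.

**Proposition 5.3.** Here $1/b\le p\le2/b$. If $N\le p^2/(16\lambda)$, then every learner fails to stabilize one of the two systems with probability at least $1/4$.

Hence the power $p^2$ in Table 1 cannot be lowered.

## 6 Conclusions

We have shown that a short burn-in time and asymptotic efficiency are compatible in LQR. Every admissible coherent risk of the regret achieves both, including domain randomization and minimax-regret control. The asymptotic price of robustness arises when the risk is applied to the cost.

Our results concern exact minimizers over static gains, and we do not address their computation. We have not optimized the polynomial in Theorem 5 or the dimension factor in Theorem 4. Between the thresholds in parts (b) and (c) of Theorem 3, we bound the cost of DR polynomially. We do not know whether it is within a constant factor of the cost of RC in that range.

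## A Discussion on Differences from Earlier Work

Theorem 5(a) has the same form as Theorems 1 and 3 of Fujinami et al. (2025a). It has a leading term, a remainder of order $N^{-3/2}$ with a polynomial coefficient, and an identification time polynomial in the extreme eigenvalues of the Fisher information. Their RC theorem needs a neighborhood of $\theta^\star$ to be stabilized by the CE gain of one of its members, and its remainder depends on the resulting state covariance. They leave the relaxation of this condition open. Definition 2.2 allows an arbitrary gain, and Theorem 1 makes the covariance bound unnecessary.

Theorem 1 belongs to the theory of stability radii (Hinrichsen and Pritchard, 1986; Qiu et al., 1995), from which we take the rank-two real perturbation. Stability under *complex* perturbations bounds the resolvent directly. DR enforces stability only under real perturbations, and the ratio of the two radii can be arbitrarily large. Our proof bounds the complex radius from below by a multiple of the square of the real one.

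Tsiamis et al. (2022) and Zeng et al. (2023) prove lower bounds for stabilization by constructing particular hard systems, and Proposition 5.3 is a two-point argument of that kind. Theorem 4 holds around every system. It uses only the algebraic degree of the stability boundary.

## B Proof Details

### B.1 Proof of Lemma 3.1

Write $P=P(K,\theta)$, $M=\theta L_K$ and $M'=M+EL_K$. Take $x$ with $x^\top Px=1$, and let $q=x^\top Q_Kx\in[1/\|P\|,1]$. The Lyapunov equation gives $\|P^{1/2}Mx\|^2=1-q$. Also,
$$\|P^{1/2}EL_Kx\|\le\|P\|^{1/2}\|E\|\sqrt q\le q/8.$$
Hence $\|P^{1/2}M'x\|^2\le1-q+q/4+q^2/64\le1-q/2$, that is, $M'^\top PM'\preceq P-Q_K/2$. Telescoping gives $\sum_t(M'^t)^\top Q_KM'^t\preceq2P$, which also proves stability. ∎

### B.2 Proof of Lemma 3.2

Let $\|\theta-\theta^\star\|_F\le1/(8p)$, and write $P,L,M,\Psi$ for the optimal quantities at $\theta$. Lemma 3.1 gives $\|P\|\le2p$. The Lyapunov equation then gives $\|K_\theta\|^2\le2p$ and $\|M\|^2\le2p$. Since $A=M-BK_\theta$, we have $\theta=O_\Lambda(1)$. Also $\|\Psi^{-1}\|\le1$. The positive map $\mathcal T(X)=\sum_t(M^t)^\top XM^t$ has norm at most $2p$ on symmetric matrices, because $\mathcal T(I)\preceq P$.

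The derivative of the Riccati equation in $P$ is the invertible map $X\mapsto X-M^\top XM$. By the implicit function theorem, $P_\theta$ and $K_\theta$ are smooth. Differentiating the Riccati equation and the identity $K_\theta+B^\top PM=0$ in a direction $E=[E_A\ E_B]$ gives
$$\dot P=\mathcal T\big(M^\top PEL+L^\top E^\top PM\big),\qquad\dot K=-\Psi^{-1}\big(E_B^\top PM+B^\top\dot PM+B^\top PEL\big). \tag{5}$$
To differentiate again, use
$$\dot{\mathcal T}(X)=\mathcal T\big(\dot M^\top\mathcal T(X)M+M^\top\mathcal T(X)\dot M\big)$$
and the fact that the derivative of $\Psi^{-1}$ is $-\Psi^{-1}\dot\Psi\Psi^{-1}$. Every first or second derivative is thus a fixed finite expression in the quantities bounded above, so it is $O_\Lambda(1)$. Taylor's theorem gives the expansion of $K_\theta$, as well as $\Psi_\theta=\Psi_\star+O_\Lambda(t)$.

Now let $M=\theta L_K$ for the given gain $K$. Then $M-M_\star=O_\Lambda(t)$, and $M=(\theta^\star+E)L_\star$ with $E=[M-M_\star\ \ 0]$. By Lemma 3.1, $M$ is stable, and $\Sigma=\Sigma(K,\theta)$ has trace at most $2C_\star\le2np$. Subtracting the two Lyapunov equations gives
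$$\|\Sigma-\Sigma_\star\|\le\|\Sigma\|\,\|M\Sigma_\star M^\top-M_\star\Sigma_\star M_\star^\top\|=O_\Lambda(t).$$
Substituting the expansions of $K_\theta$, $\Psi_\theta$ and $\Sigma$ into (1) finishes the proof. ∎

### B.3 Proof of Lemma 3.3

Let $S$ be the sum of $w_tz_t^\top$ over all data, and put
$$Y=S(N\Gamma)^{-1/2},\qquad\Xi=(N\Gamma)^{-1/2}V(N\Gamma)^{-1/2}.$$
Then $Z_N=Y\Xi^{-1}$. The matrix $Y$ is a normalized sum of i.i.d. centered matrices with identity covariance. The law of large numbers and the central limit theorem give the asymptotic claims.

*Covariance.* We use Lemma 1 of Laurent and Massart (2000). For $a_i\ge0$ and independent standard Gaussians $g_i$, with probability at least $1-2e^{-x}$,
$$\Big|\sum_ia_i(g_i^2-1)\Big|\le2\|a\|_2\sqrt x+2\|a\|_\infty x.$$
For a unit vector $v$, the variable $v^\top\Xi v$ is an average of $N$ independent nonnegative Gaussian quadratic forms of mean one. Its weights therefore satisfy $\sum_ia_i=1$ and $\|a\|_\infty\le1/N$.

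Take $x=k\log9+\log(6/\delta)\le3\beta^2/16$. A union bound over a $1/4$-net of the sphere, of size at most $9^k$, gives an event $\Omega$ of probability at least $1-\delta/3$ on which
$$\|\Xi-I\|\le4\sqrt{x/N}+4x/N\le2\beta/\sqrt N\le1/4. \tag{6}$$

*Quadratic forms.* For a fixed matrix $F$, successive conditioning gives $\mathbb E\exp\big(\langle F,Y\rangle-\frac12\operatorname{tr}(F\Xi F^\top)\big)=1$. Hence
$$\mathbb E\big[e^{\langle F,Y\rangle}\mathbf 1_\Omega\big]\le e^{5\|F\|_F^2/8}.$$
Let $\mathcal A\ne0$ be a positive semidefinite operator with eigenvalues $a_i$, and let $\tau=1/(5\|\mathcal A\|)$. As in Hsu et al. (2012), average over $F=\sqrt{2\tau}\mathcal A^{1/2}Z$ with $Z$ independent of the data. Since $(1-y)^{-1/2}\le2^y$ on $[0,1/2]$,
$$\mathbb E\big[e^{\tau\langle Y,\mathcal AY\rangle}\mathbf 1_\Omega\big]\le\prod_i\big(1-\tfrac52\tau a_i\big)^{-1/2}\le e^{2\tau\operatorname{tr}\mathcal A}.$$
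Apply Markov's inequality with $\mathcal A=I$ and with $\mathcal A=\mathcal H$. With probability at least $1-\delta$, (6) holds together with
$$\|Y\|_F^2\le2d+5\log(3/\delta)\le\tfrac5{16}\beta^2,\qquad h(Y)\le2\operatorname{tr}\mathcal H+5\|\mathcal H\|\log(3/\delta).$$

*Conclusion.* On this event,
$$\|(\hat\theta-\theta^\star)V^{1/2}\|_F^2=\operatorname{tr}(Y\Xi^{-1}Y^\top)\le\tfrac5{12}\beta^2\le(2\beta/3)^2.$$
Thus every $\theta\in G$ has $\|(\theta-\theta^\star)V^{1/2}\|_F\le5\beta/3$. Conversely, every $\theta$ with $\|(\theta-\theta^\star)V^{1/2}\|_F<\beta/3$ lies in $\operatorname{int}G$. Since $\frac34N\Gamma\preceq V\preceq\frac54N\Gamma$, (3) follows.

Finally, $\|\Xi^{-1}-I\|\le3\beta/\sqrt N$ and $h(Z_N)\le2h(Y)+2\|\mathcal H\|\|Y\|_F^2\|\Xi^{-1}-I\|^2$. This gives (4). ∎

### B.4 Proof of Lemma 3.4

(i) Suppose $K$ does not stabilize some $\theta\in\operatorname{int}G$. For small $\epsilon>0$, the point $(1+\epsilon)\theta$ is in $\operatorname{int}G$, and its closed loop has spectral radius strictly above one. The same holds on an open neighborhood. The measure of full support gives this neighborhood positive mass, so the objective is infinite.

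(ii) A gain that stabilizes the compact set $G$ has bounded cost on it. Hence the infimum is finite and $\operatorname{tr}P_\theta$ is bounded on $G$. The function $K\mapsto C(K,\theta)$ is a series of nonnegative continuous functions, so it is lower semicontinuous. By Fatou's lemma, the objective is a supremum of lower semicontinuous functions. It is coercive because $C(K,\theta)\ge\|K\|_F^2$. ∎

### B.5 Proof of Theorem 1

Write $L=L_K$ and $M=\theta L$. Fix $z=a+ib$ with $|z|=1$, and $v\in\mathbb C^n$ with $\|Lv\|=1$. Let $u=(zI-M)v$, $\epsilon=\|u\|$ and $y=Lv$. We bound $\epsilon$ from below. Subscripts $1$ and $2$ denote real and imaginary parts.

After multiplying $v$ by a unit scalar, we may assume that $y^\top y$ (without conjugation) is real and nonnegative. Then
$$y_1\perp y_2,\qquad\sigma:=\|y_2\|\le\|y_1\|,\qquad\|y_1\|\ge1/\sqrt2.$$

*Step 1: $\sigma\le\epsilon/s$.* This is trivial if $\sigma=0$. Otherwise, the real matrix
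$$E=\frac{u_1y_1^\top}{\|y_1\|^2}+\frac{u_2y_2^\top}{\sigma^2}$$
satisfies $Ey=u$, so $(\theta+E)Lv=zv$. Thus $K$ does not stabilize $\theta+E$, and $s\le\|E\|_F\le\epsilon/\sigma$.

*Step 2: a real approximate eigenvector.* We have
$$u_1=(aI-M)v_1-bv_2,\qquad u_2=bv_1+(aI-M)v_2.$$
Note that $\|v_2\|\le\sigma$ and $\|Mv_2\|=\|\theta y_2\|\le\|\theta\|\sigma$. The second equation therefore gives
$$|b|\,\|v_1\|\le\epsilon+(1+\|\theta\|)\sigma.$$
Choose $\zeta\in\{-1,1\}$ with $\zeta a\ge0$, so that $|\zeta-a|=1-|a|\le|b|$. The vector
$$u':=(\zeta I-M)v_1=u_1+bv_2+(\zeta-a)v_1$$
then satisfies
$$\|u'\|\le2\epsilon+(2+\|\theta\|)\sigma\le(4+\|\theta\|)\epsilon/s,$$
by Step 1 and $s\le1$.

*Step 3: the resolvent.* Let $E'=u'y_1^\top/\|y_1\|^2$. Then $(\theta+E')Lv_1=\zeta v_1$ with $v_1\ne0$. Hence
$$s\le\|E'\|_F\le\sqrt2(4+\|\theta\|)\epsilon/s.$$
Since $v$ and $z$ were arbitrary,
$$\sup_{|z|=1}\|L(zI-M)^{-1}\|\le\sqrt2(4+\|\theta\|)/s^2 .$$
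By $Q_K\preceq\|Q\|L^\top L$ and Parseval's identity,
$$C(K,\theta)\le\|Q\|\sum_{t\ge0}\|LM^t\|_F^2=\frac{\|Q\|}{2\pi}\int_0^{2\pi}\|L(e^{i\omega}I-M)^{-1}\|_F^2\,d\omega\le\frac{2n\|Q\|(4+\|\theta\|)^2}{s^4}.\qquad∎$$

### B.6 Proof of Theorem 2

Put $D(\Delta)=J[\Delta W]$. This map is linear, and it is $O_\Lambda(r)$ on $\mathbb B$. By Lemma 3.2, uniformly on $\mathbb B$,
$$R(\tilde K,\theta(\Delta))=\|D(\Delta)\|_\star^2+O_\Lambda(r^3)=O_\Lambda(r^2). \tag{7}$$
A minimizer $K$ thus has objective $O_\Lambda(r^2)$, so $R(K,\theta)=O_\Lambda(r^2)$ for some $\theta\in G$. By (1), $K-K_\theta=O_\Lambda(r)$, and hence $K-K_\star=O_\Lambda(r)$.

If the constant $c$ is large enough, Lemma 3.2 applies to $K$. With $X=K-\tilde K$, it gives
$$R(K,\theta(\Delta))=\|X-D(\Delta)\|_\star^2+O_\Lambda(r^3). \tag{8}$$

Given $\xi\in\mathcal U$, let $\bar\xi$ be the average of $\xi$ and its image under $\Delta\mapsto-\Delta$. By invariance and convexity, $\bar\xi\in\mathcal U$. The parallelogram law gives
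$$\mathbb E_{\bar\xi}\|X-D\|_\star^2=\|X\|_\star^2+\mathbb E_\xi\|D\|_\star^2.$$
Taking the supremum over $\xi$,
$$\rho(\|X-D\|_\star^2)\ge\|X\|_\star^2+\rho(\|D\|_\star^2).$$
On the other hand, (7), (8) and the optimality of $K$ give $\rho(\|X-D\|_\star^2)\le\rho(\|D\|_\star^2)+O_\Lambda(r^3)$. Hence $\|X\|_\star^2=O_\Lambda(r^3)$. ∎

### B.7 Proof of Theorem 3

Work on the event of Lemma 3.3, and let $r=2\beta/\sqrt{\lambda N}$. Writing $\mathcal B(s)$ for the Frobenius ball of radius $s$ around $\theta^\star$, (3) implies
$$\mathcal B\big(r/(8\sqrt\kappa)\big)\subset\operatorname{int}G,\qquad G\subset\mathcal B(r). \tag{9}$$

(a) Here $\beta/(4\sqrt N)>\varrho_\star$. By (3), no gain stabilizes $\operatorname{int}G$, and Lemma 3.4(i) applies.

(c) Here $r\le1/(32C_\star)\le1/(8p)$. By Lemma 3.1, $\operatorname{tr}P_\theta\le C(K_\star,\theta)\le2C_\star$ on $G$. A minimizer $K$ of either problem therefore has objective at most $2C_\star$. It follows that some $\theta\in G$ has $\|P(K,\theta)\|\le C(K,\theta)\le4C_\star$. Since $\|\theta^\star-\theta\|\le1/(32C_\star)$, Lemma 3.1 gives $C(K,\theta^\star)\le8C_\star$.

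(b) Here $2\beta/\sqrt N<\varrho_\star$, so some gain stabilizes $G$. By Lemma 3.4, minimizers exist and stabilize $\operatorname{int}G$. If $r\le1/(32C_\star)$, the bound follows from (c). Otherwise, (9) allows us to apply Theorem 1 at $\theta^\star$ with $s=1/(256\sqrt\kappa\,C_\star)$. ∎

### B.8 Proof of Theorem 4

We use the hypersurface case of Theorem 1.1 of Basu and Lerario (2023).

**Lemma B.1.** There is a universal $c_0$ with the following property. Let $f$ be a nonzero real polynomial of degree at most $D$ on $\mathbb R^d$. For every $\epsilon>0$, a uniform point of the unit ball is within distance $\epsilon$ of $\{f=0\}$ with probability at most $c_0dD\epsilon$.

Write $\Gamma_0=\Gamma_{\theta_0}$, and let $\mathbb P_\theta$ be the law of the data under $\theta$.

*Step 1: decoupling.* For $\theta$ in the support of the prior,
$$\mathrm{KL}(\mathbb P_{\theta_0}\,\|\,\mathbb P_\theta)=\tfrac N2\|(\theta-\theta_0)\Gamma_0^{1/2}\|_F^2\le2\eta^2.$$
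By Pinsker's inequality, the two laws are within total variation $\eta$. At the price of adding $\eta$ to the probability, we may therefore generate the data from $\theta_0$. Then $\hat K$ is independent of $\theta$.

*Step 2: $\Gamma_\theta\succeq\Gamma_0/4$ on the support.* Fix $v\ne0$. Let $Y=\sum_t(v^\top z_t)^2$ on one trajectory, and let $\mu=\mathbb E_{\theta_0}Y$. Since $Y$ is a nonnegative Gaussian quadratic form, $\mathbb E_{\theta_0}Y^2\le3\mu^2$. The inequality $(Y-6\mu)_+\le Y^2/(24\mu)$ then gives $\mathbb E_{\theta_0}\min\{Y,6\mu\}\ge7\mu/8$. By the total variation bound,
$$v^\top\Gamma_\theta v=\mathbb E_\theta Y\ge7\mu/8-6\mu\eta\ge\mu/4.$$

*Step 3: the stability boundary.* Fix a gain $K$, and let
$$f(\theta)=\det\big(I-(\theta L_K)\otimes(\theta L_K)\big).$$
This polynomial has degree at most $2n^2\le2d$, and $f(0)=1$. It vanishes whenever the real matrix $\theta L_K$ has an eigenvalue $z$ of modulus one, since $z\bar z=1$ is then an eigenvalue of the Kronecker product.

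Let $s=\eta^2/(2c_0d^2\sqrt N)$. Suppose that $K$ stabilizes $\theta$ and $\varrho(\theta)<s$. Then $K$ fails to stabilize some $\theta'\in\mathcal E_\theta(s)$. By continuity of the spectral radius, the segment from $\theta$ to $\theta'$ contains a zero $\theta''$ of $f$. By Step 2, $\|(\theta''-\theta)\Gamma_0^{1/2}\|_F\le2s$.

In the affine coordinates that make the prior uniform on the unit ball, $\theta$ is therefore within distance $s\sqrt N/\eta$ of $\{f=0\}$. By Lemma B.1, this has probability at most $2c_0d^2s\sqrt N/\eta=\eta$.

Averaging over $K=\hat K$ and adding the $\eta$ from Step 1 proves the theorem with $c=1/(4c_0^2)$. ∎

### B.9 Proof of Theorem 5

Whenever Theorem 2 applies with radius $r$, Lemma 3.2 at $\theta=\theta^\star$ gives
$$R(K_N,\theta^\star)=\big\|N^{-1/2}J[Z_N\Gamma^{-1/2}]+X\big\|_\star^2+O_\Lambda(r^3),\qquad\|X\|_\star^2=O_\Lambda(r^3), \tag{10}$$
where $X=K_N-\tilde K$.

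(a) Work on the event of Lemma 3.3, with $r=2\beta/\sqrt{\lambda N}$ as in (9). Let $c'$ be the constant of Theorem 2.

Suppose first that $r\le\Lambda^{-c'}$. Then (10) gives $R(K_N,\theta^\star)\le2h(Z_N)/N+O_\Lambda(r^3)$, and we apply (4). The last term of (4) contributes $O_\Lambda(r^3)$. Indeed, $\|\mathcal H\|=O_\Lambda(1/\lambda)$, and $N\ge\beta^2\lambda$ implies
$$\frac{\beta^4}{\lambda N^2}\le\Big(\frac{\beta^2}{\lambda N}\Big)^{3/2}.$$

Suppose now that $r>\Lambda^{-c'}$. As in the proof of Theorem 3(b), $K_N$ stabilizes $\operatorname{int}G$. Since $N\ge100\beta^2\kappa/\lambda$, we have $r\le1/(5\sqrt\kappa)$, and so $r/(8\sqrt\kappa)\ge r^2/2$. Apply Theorem 1 with $s=r^2/2$. Using $\|Q\|\le p$ and $\theta^\star=O_\Lambda(1)$, we get $R(K_N,\theta^\star)=O_\Lambda(r^{-8})$. This is $O_\Lambda(r^3)$, because $r^{-11}\le\Lambda^{11c'}$.

(b) The ellipsoid lies within distance $r_N=\|\hat\theta-\theta^\star\|_F+\|W\|=O_{\mathbb P}(\beta/\sqrt N)$ of $\theta^\star$. Thus Theorem 2 applies with probability tending to one, and $Nr_N^3\to0$ in probability. The limiting law follows from (10) and $Z_N\Rightarrow Z$. Finally, Lemma 3.2 gives $K_{\hat\theta}=\tilde K+O_\Lambda(r_N^2)$, which proves the claims about CE. ∎

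### B.10 Proof of Theorem 6

Let $\phi(\theta)=\operatorname{tr}P_\theta$. Taking the trace in (5) gives $\nabla\phi(\theta^\star)=g$. If $g=0$, then $M_\star=0$, so $K_\star=-B^{\star\top}P_\star M_\star=0$ and $A^\star=0$. Hence $g\ne0$.

We prove the following deterministic claim. Along any sequence of data sets with $Z_N$ bounded and $V/N\to\Gamma$, all minimizers satisfy
$$\sqrt N(K_N-K_\star)-J\big[(Z_N+c_\rho\beta U_\star)\Gamma^{-1/2}\big]\to0. \tag{11}$$
By Lemma 3.3, (11) then holds in probability, and Lemma 3.2 yields the theorem.

Let $t=N^{-1/2}$, $W_0=\beta\Gamma^{-1/2}$ and $D(\Delta)=J[\Delta W_0]$. Note that $W/t\to W_0$.

*Step 1: localization.* Since $C=\phi+R$, the objective at $K_N$ is at least $\rho(\phi(\theta(\cdot)))+\inf_GR(K_N,\cdot)$. By (7), the objective at $\tilde K$ is at most $\rho(\phi(\theta(\cdot)))+O(t^2)$. Hence $\inf_GR(K_N,\cdot)=O(t^2)$. By (1), $K_N=\tilde K+tX_N$ with $X_N$ bounded.

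*Step 2: expansion.* Uniformly over $\Delta\in\mathbb B$ and bounded $X$,
$$C(\tilde K+tX,\theta(\Delta))=\phi(\hat\theta)+t\langle g_N,\Delta\rangle+t^2f_X(\Delta)+o(t^2),$$
where $g_N=\nabla\phi(\hat\theta)W/t\to gW_0$ and
$$f_X(\Delta)=\tfrac12\nabla^2\phi(\theta^\star)[\Delta W_0,\Delta W_0]+\|X-D(\Delta)\|_\star^2.$$
Choose orthogonal maps $O_N\to I$ with $O_NU_\star=g_N/\|g_N\|_F$. Replacing $\Delta$ by $O_N\Delta$ leaves $\rho$ unchanged and changes $f_X$ by $o(1)$. The objective is therefore
$$\phi(\hat\theta)+t\,\rho\big(\|g_N\|_F\langle U_\star,\cdot\rangle+tf_X\big)+o(t^2). \tag{12}$$

*Step 3: the envelope theorem.* By invariance, $\rho(\langle U,\cdot\rangle)=c_\rho$ for every $U$ of unit norm. Hence $\|\mathbb E_\xi\Delta\|_F\le c_\rho$ for all $\xi\in\mathcal U$. Let $\mathcal U_0$ be the set of maximizers of $\mathbb E_\xi\langle U_\star,\Delta\rangle$ over $\mathcal U$. By the equality case of the Cauchy–Schwarz inequality, $\mathbb E_\xi\Delta=c_\rho U_\star$ for every $\xi\in\mathcal U_0$.

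For continuous $f$, the envelope theorem (Milgrom and Segal, 2002) gives, as $\epsilon\downarrow0$,
$$\rho(\langle U_\star,\cdot\rangle+\epsilon f)=c_\rho+\epsilon\max_{\xi\in\mathcal U_0}\mathbb E_\xi f+o(\epsilon).$$
Indeed, the lower bound follows by restricting to $\mathcal U_0$. For the upper bound, a maximizer $\xi_\epsilon$ gives a value of at most $c_\rho+\epsilon\mathbb E_{\xi_\epsilon}f$. The set $\mathcal U$ is weakly compact, and all weak limit points of $\xi_\epsilon$ lie in $\mathcal U_0$.

The part of $f_X$ that depends on $X$ is affine in $\Delta$. Therefore
$$\max_{\xi\in\mathcal U_0}\mathbb E_\xi f_X=\|X-c_\rho D(U_\star)\|_\star^2+\text{const}.$$
Along any subsequence on which $X_N\to X$, the objective (12) at $X_N$ thus equals
$$a_N+t^2\|X-c_\rho D(U_\star)\|_\star^2+o(t^2),$$
where $a_N$ does not depend on $X$. The competitor $c_\rho D(U_\star)$ has objective $a_N+o(t^2)$. Optimality forces $X=c_\rho D(U_\star)$, which proves (11). ∎

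### B.11 Proofs of Propositions 5.1–5.3

**Proposition 5.1.** Let $\Pi=e_1e_1^\top$. The Riccati solution is $\operatorname{diag}(p,1,\dots,1)$, where $p(1-4/\Psi_\star)=1$ and $\Psi_\star=1+b^2p$. Hence $\Psi_\star>4$, so $p\to\infty$ and $\Psi_\star\to4$ as $b\downarrow0$. It follows that
$$b^2P_\star\to3\Pi,\qquad M_\star\to\tfrac12\Pi,\qquad bL_\star\to-\tfrac32e_{n+1}e_1^\top,\qquad\Sigma_\star\to I+\tfrac13\Pi.$$
Substituting into (5) gives, for every direction $E$,
$$b^3\dot P\to-6E_{1,n+1}\Pi,\qquad b^2J[E]\to\tfrac32E_{1,n+1}e_1^\top.$$
Since $u_t$ is independent of $x_t$, the matrix $\Gamma$ is block diagonal with last entry $T=3$. It converges to a positive definite limit. Therefore $b^4h(Z)\to4Z_{1,n+1}^2$ for every $Z$, and $U_\star\to-e_1e_{n+1}^\top$. So $b^4\operatorname{tr}\mathcal H$, $b^4\|\mathcal H\|$ and $b^4h(U_\star)$ all tend to $4$. ∎

**Proposition 5.2.** The bounds on $p$ follow from $Q\preceq P_\star\preceq P(0,\theta^\star)=\operatorname{diag}(1+q,2+q)$. Neither the law of the data nor $\varrho_\star>0$ depends on $q$. The claim about DR and RC therefore follows from Theorem 3(b).

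For $K=(k_1,k_2)$, a direct computation gives $\det(I-A^\star-B^\star K)=1+k_2$. Thus $k_2\le-1$ forces a real closed-loop eigenvalue of at least one.

Write $\hat a_{ij}$ and $\hat b_i$ for the estimated entries, and put
$$s=N^{-1/2},\qquad\chi=\hat a_{12}/\hat b_1,\qquad\zeta=\hat a_{22}-\hat b_2\chi.$$
As a function of the parameter, $(\chi,\zeta)$ equals $(1,1)$ at $\theta^\star$ and has a surjective derivative there. By Lemma 3.3 and the delta method, the event
$$\|\hat\theta-\theta^\star\|_F\le1/10,\qquad\chi\ge1+s,\qquad0\le\zeta\le1-s$$
has probability at least some $c_2>0$ for all $N\ge N_0$. We work on this event, where all implied constants are universal.

The gain $K_0=-(\hat a_{11},\hat a_{12})/\hat b_1$ is bounded. Its closed loop $M_0$ on $\hat\theta$ has zero first row and satisfies $M_0^t=\zeta^{t-1}M_0$ for $t\ge1$. Hence
$$qe_1e_1^\top\preceq P_{\hat\theta}\preceq P(K_0,\hat\theta)\preceq qe_1e_1^\top+O(1/s)\,I.$$
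The second entry of the CE gain is therefore
$$k_2=-\frac{q\hat b_1\hat a_{12}+O(1/s)}{q\hat b_1^2+O(1/s)}=-\chi+O\Big(\frac1{qs}\Big),$$
where we used that the error in the denominator is nonnegative. If $N\le c_1q$ with $c_1$ small enough, the last error is at most $s$. Then $k_2\le-1$. ∎

**Proposition 5.3.** The Riccati equation reads $b^2p(p-1)=1$, so $1/b\le p\le2/b$. For both signs, $\Gamma=\operatorname{diag}(3+3b^2,3)$ and $\lambda=3$. The divergence between the two laws of the data is $2N\lambda b^2\le1/2$, so their total variation distance is at most $1/2$. No $K$ satisfies both $|1+bK|<1$ and $|1-bK|<1$. The two success probabilities therefore sum to at most $3/2$. ∎
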